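# A Hidden Talent of Variational Autoencoder Training: Exact Robust PCA at Any Corruption Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational autoencoder (VAE) with an affine decoder mean and flexible decoder variances has the same global minimizers as robust PCA. That problem is NP-hard, so the correspondence does not tell us whether *training* the model will remove any outliers. We prove that it does. Our VAE has no bottleneck, no added penalty and no annealing schedule, and we follow the natural gradient flow of its energy from an isotropic starting point. The data form an incoherent low-rank matrix with many columns. Any fixed fraction below one of its entries is corrupted by independent, symmetrically distributed errors of arbitrary size. With high probability the reconstructions converge exponentially fast to the clean matrix, the decoder sheds all superfluous dimensions, and the learned variances converge to the squared outliers. Neither the rank nor the corruption rate is supplied. Recovery holds even on instances where the clean decomposition is not a global minimizer, whereas the deterministic autoencoder trained by the same rule converges to the corrupted data. The explanation is a conservation law that makes the VAE lower all of its variances in step, so that each outlier disturbs the fit for only a bounded time.

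## 1. Introduction

Suppose we are given samples $x_1,\dots,x_n\in\mathbb R^d$, arranged as the columns of a matrix $X$. A VAE (Kingma and Welling, 2014; Rezende et al., 2014) describes them through a latent vector $z\sim\mathcal N(0,I)$, a Gaussian encoder $q(z|x)=\mathcal N(\mu_z,\Sigma_z)$ and a Gaussian decoder $p(x|z)=\mathcal N(\mu_x,\Sigma_x)$. It is trained by decreasing the energy

$$\mathcal L=2\sum_i\Big\{\mathbb{KL}\big[q(z|x_i)\,\|\,p(z)\big]-\mathbb E_{q(z|x_i)}\log p(x_i|z)\Big\}.\tag{1}$$

Dai et al. (2017) found that this energy conceals a robust estimator. If $\mu_x$ is affine and $\Sigma_x$ is diagonal but otherwise unrestricted, its global minimizers correspond to solutions of the robust PCA (RPCA) problem

$$\min_{L,S}\ n\cdot\operatorname{rank}[L]+\|S\|_0\quad\text{s.t.}\quad X=L+S.\tag{2}$$

They argued that the encoder covariance smooths away many bad local minima, and their experiments showed a large advantage over deterministic autoencoders (AE). They also pointed out that conclusions about global optima need not describe an actual optimization trajectory, and left this question open. Because (2) is intractable in general, the VAE's value as a robust estimator depends on the answer.

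Existing analyses stop short of it. Wipf (2012) obtained essentially the same energy from empirical Bayes and gave a descent algorithm, without a recovery guarantee for the iterates. Lucas et al. (2019) described the landscape of linear VAEs, and Koehler et al. (2022) established an implicit bias of their gradient flow towards low rank. Both works have a single decoder variance and no outliers. With one variance per entry, the model must learn the subspace and the corrupted positions together, and it has enough freedom to assign any entry to either.

We analyze this joint evolution from initialization to convergence, with two main contributions:

1. We prove that VAE training solves RPCA exactly, for every corruption rate below one and every symmetric outlier distribution. The latent dimension equals $d$, and the training rule has nothing to tune. To our knowledge this is the first recovery guarantee for VAE training under gross corruption. We also know of no earlier guarantee for a non-convex gradient method in entrywise RPCA that covers all corruption rates.

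2. We identify the mechanism, which belongs to the trajectory and not to the set of minimizers. The VAE anneals its own variances at a controlled speed. It thereby reaches the clean decomposition even when incorrect decompositions have much lower energy. The corresponding AE provably removes no outliers.

Section 2 introduces the model and its dynamics. Section 3 states the main result, compares it with earlier RPCA guarantees and explains the annealing effect. Section 4 treats two degeneracies that VAE training avoids, and Section 5 concludes. The proofs are in the appendices.

**Notation:** The index $i$ refers to samples and $j$ to coordinates, and $\langle w\rangle=\frac1n\sum_iw_i$ is an average over samples. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $A$, $A_j$ is its $j$-th row and $\operatorname{dg}A$ is the vector of its diagonal entries. Dots denote time derivatives.

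## 2. Partially Affine Decoder and Its Training Dynamics

The decoder moments for sample $i$ are

$$\mu_x=Wz,\quad W\in\mathbb R^{d\times d},\qquad \Sigma_x=\Lambda_i:=\lambda I+\operatorname{diag}(\gamma_{i1},\dots,\gamma_{id}).\tag{3}$$

The scalar $\lambda>0$ is the usual learned noise level. The $\gamma_{ij}>0$ are free parameters, as in Wipf (2012), and stand in for a variance network of unlimited capacity. The encoder has full covariance and is kept optimal for the current decoder. Training follows

$$\dot W=-\frac1{4n}WW^\top\nabla_W\mathcal L,\qquad \frac{d\log\gamma_{ij}}{dt}=-\frac{\partial\mathcal L}{\partial\log\gamma_{ij}},\qquad\frac{d\log\lambda}{dt}=-\frac1{nd}\frac{\partial\mathcal L}{\partial\log\lambda}.\tag{4}$$

The log-variances thus follow their ordinary gradients, averaged over the entries they affect, and $W$ follows the natural gradient on invertible matrices (Amari, 1998). We start from

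$$W=\sqrt{\lambda_0}\,I,\qquad\gamma_{ij}=\lambda=\lambda_0,\qquad\text{for any }\lambda_0\ge4\max_i|x_i|^2.\tag{5}$$

**Lemma 1.** *Let $\Psi=WW^\top$, $C_i=\Psi+\Lambda_i$, $y_i=C_i^{-1}x_i$ and $R_i=C_i^{-1}-y_iy_i^\top$. The optimal encoder has $\mu_z=W^\top y_i$ and $\Sigma_z=I-W^\top C_i^{-1}W$, and up to a constant*

$$\mathcal L=\sum_i\big\{x_i^\top C_i^{-1}x_i+\log\det C_i\big\}.\tag{6}$$

*Along (4),*

$$\frac{d}{dt}\Psi^{-1}=\langle R\rangle,\qquad\frac d{dt}\frac1{\gamma_{ij}}=(R_i)_{jj},\qquad\frac d{dt}\frac1\lambda=\frac1d\langle\operatorname{tr}R\rangle.\tag{7}$$

*In particular, the trajectory started at (5) satisfies*

$$\frac1\lambda=\frac1{nd}\sum_{i,j}\frac1{\gamma_{ij}}=\frac1d\operatorname{tr}\Psi^{-1}.\tag{8}$$

The reconstruction of sample $i$ is $\hat l_i=W\mu_z=\Psi y_i$. A unit Euler step of the flow in the variables $(\Psi,\gamma,\lambda)$ is an EM step for (6). With $\lambda$ frozen, that step is the algorithm of Wipf (2012).

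## 3. Training Dynamics and Robust PCA

Let $X=L+S$, where $L$ is a fixed matrix of rank $r\ge1$. Write its columns as $l_i=UDv_i$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns, $D=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r)$ is positive, and $\langle vv^\top\rangle=I$. We summarize rank and coherence by

$$\omega=\max\Big\{d\max_j|U_j|^2,\ \max_i|v_i|^2,\ \log n\Big\}.\tag{9}$$

In terms of the standard incoherence parameter $\mu$, this is $\max\{\mu r,\log n\}$.

The entries of $S$ are i.i.d. with a symmetric distribution that puts mass at least $p$ at zero. The corruption rate is therefore at most $1-p$. Nothing else is assumed about this distribution. It may have atoms, lack moments, or spread over arbitrarily many orders of magnitude.

### 3.1 Main Result and Interpretation

**Theorem 2.** *For every $p\in(0,1]$ there are positive constants $c,C,d_0$, depending only on $p$, with the following property. Suppose that*

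$$d\ge d_0,\qquad n\ge d^3,\qquad\omega\le d^c,\qquad\sigma_1/\sigma_r\le d^c.\tag{10}$$

*Then with probability at least $1-1/n$, for every initialization (5), the flow (4) exists for all $t\ge0$ and the following hold.*

1. *Every sample is recovered at an exponential rate:*
$$\max_i|\hat l_i(t)-l_i|^2\le Cd\,\lambda(t),\qquad\lambda(t)\le\frac{2\lambda_0}{p}\,e^{-pt/5}.\tag{11}$$

2. *$WW^\top\to\frac1nLL^\top$, and $\gamma_{ij}\to s_{ij}^2$ for all $i,j$.*

3. *At every time and for every sample, the $r$ smallest eigenvalues of $\Sigma_z$ are at most $C\lambda(t)/\sigma_r^2$. The other $d-r$ are at least $1/C$.*

We make several remarks on the meaning of this result.

- The training rule does not involve $r$, $p$, $\mu$ or the size of the outliers. The starting scale need only be large enough, and overestimating it costs only logarithmic time. No early stopping is required.

- The model has more parameters than $X$ has entries. It can fit $X$ exactly through $W$ alone, or explain all of it through the variances. Parts 2 and 3 show that training nevertheless selects the correct rank and support, and that the rank can be read from the encoder covariance. This is a dynamical form of the self-regularization described by Dai et al. (2017).

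- Convex RPCA (Candès et al., 2011; Chandrasekaran et al., 2011) also tolerates any rate of randomly signed errors. Ganesh et al. (2010) proved this with a weight that depends on the rate, and their result covers square matrices and nearly linear rank. We do not improve on that range of ranks. Theorem 2 obtains the same tolerance for corruption by descending the unrelaxed, non-convex energy.

- The non-convex methods of Netrapalli et al. (2014) and Yi et al. (2016) allow adversarial errors, but need information about the instance and a corruption rate of order $1/r$ or smaller. Ding et al. (2021) and Ma and Fattahi (2022) handle unknown rank and constant rates, but for Gaussian linear measurements and not for observed entries. You et al. (2020) over-parameterize both components, as we do. Their characterization of the limit assumes convergence and commuting measurement matrices.

### 3.2 Self-Annealing Effects

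We now describe informally why the theorem holds. Along the trajectory, $\gamma_{ij}$ is typically comparable to $s_{ij}^2+\lambda$. Measured in units of the current noise level, an outlier $s$ therefore pulls on the fit with a force of order

$$\frac{s\sqrt\lambda}{s^2+\lambda}.$$

When $s^2\ll\lambda$ the outlier is hidden in the noise. When $s^2\gg\lambda$ its own variance has absorbed it, and it acts as a missing entry. It matters only while $\lambda$ passes through the scale $s^2$.

The conservation law (8) controls how long this passage takes. The variance of a clean entry decreases at a relative rate of order $\gamma/\lambda$. By (8), $\lambda$ is the harmonic mean of all the $\gamma_{ij}$, and at least a fraction $p$ of these are clean. Hence $\lambda$ stays within a factor of about $1/p$ of the clean variances, and both must fall geometrically. Every outlier is thus active for a bounded time, whatever its size.

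The superfluous latent dimensions take part in this process. They shrink together with $\lambda$, so that $\Psi\approx\lambda I$ on the orthogonal complement of $U$. While many outliers are active, deviations from this configuration may grow. However, the forces driving those deviations are only of order $d^{-1/2}$, and the unstable period ends before they can accumulate.

Gradually sharpening a robust loss is the principle of graduated non-convexity (Blake and Zisserman, 1987). That learned variances can supply the schedule was suggested by Wipf (2012), and for VAEs by Dai et al. (2021). Identity (8) is analogous to the balancedness laws of deep linear networks (Arora et al., 2018). Our proof shows that the schedule arises by itself and leads to exact recovery.

## 4. Degeneracies That VAE Training Avoids

One might expect Theorem 2 to follow from a favorable landscape together with the description of global minimizers. In the dense regime it cannot. For a decomposition $X=L'+S'$, let $\mathcal L_\alpha(L',S')$ denote (6) evaluated at $\Psi=\frac1nL'L'^\top$, $\gamma_{ij}=s_{ij}'^2$ and $\lambda=\alpha$.

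**Proposition 3.** *Let the entries of $S$ equal $+1$ and $-1$ with probability $\nu/2$ each, and zero otherwise, where $\nu\in(2/3,1)$ is fixed. Assume $r=o(d)$. With probability tending to one as $d\to\infty$, the pair $(L,S)$ does not solve (2), and another decomposition satisfies $\mathcal L_\alpha(L',S')-\mathcal L_\alpha(L,S)\to-\infty$ as $\alpha\to0$.*

Under (10), training still returns $(L,S)$ on these instances, although an exact solver for (2) would not.

The second degeneracy concerns the encoder. Following Dai et al. (2017), we obtain an AE by setting $\Sigma_z=0$ in (1) and deleting the term $\log\det\Sigma_z$. They showed that this model has trivial global solutions when the latent dimension is large. Training converges to such a solution.

**Proposition 4.** *For any $X$, apply (4) and (5) to the AE energy with its encoder kept optimal. Then $\hat l_i(t)\to x_i$ for every $i$.*

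With the same decoder, initialization and training rule, the VAE therefore removes every outlier and the AE retains every one.

## 5. Discussion

The robustness of the partially affine VAE is attained by training, and it extends to data on which global minimization gives the wrong answer. Two lessons follow:

- The evolution of the variances is part of the estimator. Our proof relies on learning them gradually from a large initial value.

- A bottleneck is not needed to reject outliers. The stochastic encoder makes unused dimensions contract at the same rate as the noise level.

The theorem is limited to continuous time, an optimal encoder, sample-indexed variances and an affine decoder mean. Its constants deteriorate as $p\to0$, and we have not optimized the exponents in (10). Discrete EM steps, amortized variances and nonlinear decoders remain open.

## Appendix A. Proof of Lemma 1

For a fixed decoder the exact posterior is Gaussian with the stated moments. The variational bound is therefore tight, which gives (6). Its differential is $\sum_i\operatorname{tr}(R_i\,dC_i)$. Hence $\dot W=-\frac12\Psi\langle R\rangle W$, and

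$$\dot\Psi=-\Psi\langle R\rangle\Psi,\qquad\dot\gamma_{ij}=-\gamma_{ij}^2(R_i)_{jj},\qquad\dot\lambda=-\lambda^2\langle\operatorname{tr}R\rangle/d.$$

This is (7). The three quantities in (8) have equal derivatives and equal initial values. ∎

## Appendix B. Proof of Theorem 2

We compare each variance with a scalar reference trajectory that sees the true outlier. We impose provisional bounds on the deviations, linearize with memory terms in the manner of dynamical mean-field theory, and show that every provisional bound holds with room to spare.

Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$. We write $\tilde O(x)$ for a quantity bounded by $C\omega^Cx$, and $O_F$ for a bound in Frobenius norm. Note that $r\le\omega$. The exponent $c$ and then $d_0$ are chosen last, so that factors $\tilde O(1)$ are smaller than any fixed power of $d$ that we need.

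The sample index is usually omitted. For a family of vectors $w=(w_i)$, put $\|w\|_k=\langle|w|^k\rangle^{1/k}$ and $\|w\|_{\rm op}=\|\langle ww^\top\rangle\|^{1/2}$. Then

$$\|\langle ww'^\top\rangle\|_F\le\|w\|_{\rm op}\|w'\|_2.\tag{12}$$

A function $\varphi:\mathbb R\to\mathbb R$ is identified with the family of vectors $(\varphi(s_{ij}))_j$. A vector used as a multiplier acts as a diagonal matrix. The symbol $\mathbb E$ always integrates a scalar $s$ against the outlier distribution, with the function held fixed. Finally, $\|\varphi\|_{BV}$ is the supremum norm plus the total variation.

### B.1 A Uniform Concentration Event

The functions used below depend on the data, so we need bounds that hold for all of them at once.

**Lemma 5.** *With probability at least $1-1/n$, the following hold for all $\varphi,\psi$ with $\mathbb E\varphi=\mathbb E\psi=0$ and $BV$ norm at most one.*

*(a) For every sample, $|U^\top\varphi|=\tilde O(1)$ and $\|U^\top\operatorname{diag}(\varphi)U\|+|d^{-1}\sum_j\varphi_j|=\tilde O(d^{-1/2})$.*

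*(b) For every $j$, $|\langle\varphi_j\rangle|+|\langle\varphi_jv\rangle|+\|\langle\varphi_jvv^\top\rangle\|=\tilde O(d^{-3/2})$. Also $\|\langle\varphi\psi^\top\rangle-\mathbb E[\varphi\psi]I\|_F=\tilde O(d^{-1/2})$.*

*(c) For every matrix $A$ of compatible size, $\|\varphi^\top A\psi-\mathbb E[\varphi\psi]\operatorname{tr}A\|_2\lesssim\|A\|_F$ and $\|A\varphi\|_4\lesssim\|A\|_F$.*

*Proof.* Each such function is a signed mixture, of bounded total mass, of centered indicators of half-lines. It suffices to treat these.

Generate the $s_{ij}$ by applying the quantile function to independent uniform variables, and divide $[0,1]$ into $(nd)^3$ equal cells. Except with probability $1/(2nd)$, no cell contains two of these variables. On the data, every half-line indicator then agrees with the indicator of a grid threshold whose mean differs by at most $(nd)^{-3}$. This difference is negligible, so a union bound over $O((nd)^6)$ pairs of thresholds suffices.

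Parts (a) and (b) follow from Hoeffding's inequality applied to each entry, using (9) and $n\ge d^3$.

For (c), let $w_i=\operatorname{vec}(\varphi\psi^\top-\mathbb E[\varphi\psi]I)$. These vectors are independent, with $|w_i|^2\lesssim d^2$. Their covariance is $O(1)$ in norm, because independence of the coordinates gives $\operatorname{Var}(\varphi^\top A\psi)\lesssim\|A\|_F^2$.

We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $k\times k$ matrices have norm at most $B$, and their expected sum has norm at most $m$, then their sum has norm at most $6m$ except with probability $k2^{-6m/B}$. Here it gives $\|w\|_{\rm op}\lesssim1$ except with probability $d^2e^{-n/(Cd^2)}$, which survives the union bound. This proves the first claim of (c). The second follows by applying the first to $A^\top A$. ∎

We work on this event from now on, and the rest of the proof is deterministic. Applying (a) to the centered indicator of $\{s=0\}$ gives $|x_i|^2\ge\frac p2|l_i|^2$. Hence $c_1(|l_i|^2+|s_i|^2)\le\lambda_0$ for a constant $c_1>0$, and $\sigma_1^2\lesssim\lambda_0$.

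### B.2 Rescaled Variables

Let $\Theta=\Psi^{-1}$ and $P=I-UU^\top$, and define

$$N=I-\lambda\Theta,\quad E=(I-N)^{1/2},\quad Z=\Theta^{1/2}UD,\quad M=Z^\top Z,$$
$$Y=PNE^{-1},\quad\delta=\|Y\|_F,\quad H=\Theta^{1/2}\dot\Psi\Theta^{1/2},\quad q=-\dot\lambda/\lambda.$$

The quantity $\delta$ measures the departure of $\Psi$ from $\lambda I$ off the true subspace. By (8), $\operatorname{tr}N=0$. For each sample let

$$a_j=\frac{\lambda}{\gamma_j+2\lambda},\quad G=I-\operatorname{diag}(a),\quad\hat s=\frac s{\sqrt\lambda},\quad b=a\hat s,\quad\hat y=\sqrt\lambda\,y,$$
$$e=\frac{\hat l-l}{\sqrt\lambda}-\hat y,\qquad\zeta=\Theta^{1/2}\hat l,\qquad V=W\Sigma_zW^\top=(\Theta+\Lambda^{-1})^{-1}.$$

The relations $x=\hat l+\Lambda y$ and $y=\Theta\hat l$ give

$$\hat y=b-ae,\qquad(I-NG)e=Nb-EZv,\qquad\zeta=Zv+E(Ge+b),\qquad f:=Pe=Y\zeta.\tag{13}$$

The matrix $I-NG=(I-N)(C_i/\lambda)a$ is invertible. With the symmetric matrix $T=(I-NG)^{-1}N$, and using $V=\Lambda-\Lambda C_i^{-1}\Lambda$, we have

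$$\lambda C_i^{-1}=a-aTa,\qquad V/\lambda=G+GTG,\qquad NV/\lambda=TG.\tag{14}$$

The flow becomes

$$\dot\Psi=\langle\hat l\hat l^\top+V\rangle-\Psi,\qquad I+H=\langle\zeta\zeta^\top\rangle+E\langle V/\lambda\rangle E,\qquad\dot M=-Z^\top HZ,\tag{15}$$

$$\dot\gamma_j=-\gamma_j\theta_j+\lambda\theta_j^2\big[(\hat s_j-e_j)^2+T_{jj}\big],\qquad\theta_j:=\frac{\gamma_j}{\gamma_j+2\lambda}=1-2a_j.\tag{16}$$

### B.3 A Reference Trajectory and Provisional Bounds

Using the actual $\lambda(t)$, define $\gamma^\circ(t,s)$ for every real $s$ by

$$\dot\gamma^\circ=-\gamma^\circ\theta^\circ+(\theta^\circ)^2s^2,\qquad\gamma^\circ(0,s)=\max\{\lambda_0,c_1s^2\}.\tag{17}$$

Here $\theta^\circ$ and $a^\circ$ are formed from $\gamma^\circ$ as above. The initial value equals $\lambda_0$ at every observed outlier. Write $\gamma_*,\theta_*,a_*$ for the values at $s=0$, and set

$$g=\hat s\,a^\circ,\qquad\bar a=\mathbb Ea^\circ,\qquad\bar G=1-\bar a,\qquad\varepsilon=\mathbb Eg^2.$$

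The function $g$ is odd, hence centered. For a constant $\rho>0$ fixed below, the disturbance felt by an entry is measured by

$$m_j=|e_j|+|N_j|,\qquad\bar m_j(t)^2=\int_0^te^{-\rho(t-u)}m_j(u)^2\,du.$$

Let $[0,t^*)$ be the maximal interval on which the flow exists and, for all samples,

$$\frac12<\frac\lambda{\gamma_*}<\frac2p,\qquad\delta<d^{-2/5},\qquad\|M\|<\log d,\qquad U^\top aU\succ\frac p8I,\qquad|\bar m|<d^{1/5}.\tag{18}$$

These hold at time zero. Until Section B.9 all times lie in $[0,t^*)$.

**Speed of annealing.** By (18), $\theta_*\in[p/5,1/2]$, $a_*\ge1/4$ and $\bar a\in[p/4,1/2]$. Since $\dot\gamma_*=-\theta_*\gamma_*$,

$$e^{p(t-u)/5}\lesssim\lambda(u)/\lambda(t)\lesssim e^{(t-u)/2}\qquad(u\le t).\tag{19}$$

Integrating (7) with $R_i\preceq I/\lambda$ gives $\|\Theta\|\lesssim1/\lambda$ and $1/\gamma_j\lesssim1/\lambda$. Thus $\|N\|+\|E\|\lesssim1$, and $\theta_j,\theta_*\ge\theta_{\min}$ for a constant $\theta_{\min}>0$. This constant uses only the first bound in (18). We fix $\rho=\theta_{\min}/16$.

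**Shape of the reference.** By comparison of scalar equations, $\gamma^\circ$ is even and increasing in $|s|$. We have $\dot\gamma^\circ\ge-\gamma^\circ+\theta_*^2s^2$. Also $\frac d{dt}(\gamma^\circ-\gamma_*)\le-\theta_*(\gamma^\circ-\gamma_*)+s^2$. Therefore

$$0\le\gamma^\circ-\gamma_*\lesssim s^2,\qquad a^\circ\asymp\frac1{1+\hat s^2},\qquad g^2\asymp\frac{\hat s^2}{(1+\hat s^2)^2},\qquad\sup_s\int_0^{t^*}g^2\,dt\lesssim1,\tag{20}$$

where the last bound uses (19). The functions $a^\circ$ and $\theta^\circ$ have bounded $BV$ norm by monotonicity. So does $g$, because its variation on $s>0$ is at most $\int a^\circ d\hat s+\int\hat s\,|da^\circ|=2\int a^\circ d\hat s$.

Put $\chi=\varepsilon^\rho+d^{-1/10}$. By (19) and (20), $\int\varepsilon\,dt\lesssim1$ and $\varepsilon(u)\lesssim e^{(t-u)/2}\varepsilon(t)$. Hence, for every fixed $h>0$ and $d$ large,

$$\int_u^t\chi\le h(t-u)+C_h,\qquad\chi(u)\lesssim e^{\rho(t-u)/2}\chi(t).\tag{21}$$

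So $\chi$ is small on average, although it need not be small at a given time. Lemma 5 gives $\|g\|_{\rm op}\lesssim\chi$ and, for each sample, $\|U^\top\operatorname{diag}(g)\|\lesssim\chi$.

**Two comparison principles.** For $F\ge0$ let $F^\sharp(t)=\sup_{u\le t}e^{-\rho(t-u)}F(u)$. Let $K(t)=e^{-7\rho t}$, and let $K*F$ denote convolution on $[0,t]$.

- **(C1)** If $F\lesssim B^\sharp+\chi\,(K*F)$, then $F\lesssim B^\sharp$. Indeed, $J=K*F$ satisfies $\dot J\le(-7\rho+C\chi)J+CB^\sharp$. Now use (21) and $B^\sharp(u)\le e^{\rho(t-u)}B^\sharp(t)$.

- **(C2)** Let $F$ be locally Lipschitz and $w_1,w_2\ge0$. If $\dot F\le(-\rho+w_1)F+w_2$ at almost every time where $F=F^\sharp$, then $F^\sharp$ satisfies the same inequality almost everywhere. Indeed, the two derivatives agree almost everywhere on that set, and elsewhere $F^\sharp$ decays at rate $\rho$. Any other positive rate may replace $\rho$. This is a form of the argument of Halanay (1966).

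**Geometry of $N$.** Since $PN=YE$, we have $N=UU^\top NUU^\top+O_F(\delta)$ and $|N_j|\lesssim|U_j|+|Y_j|$. Also $\|PNP\|_F\le\delta\|EP\|\le\delta(1+C\delta)$. Splitting off the factors $UU^\top$, whose rows have norm $\tilde O(d^{-1/2})$, gives

$$\|N\|_F=\tilde O(1),\qquad|\operatorname{dg}(PN)|\le(1+C\chi)\delta,\qquad|\operatorname{dg}N|\le(1+C\chi)\delta+\tilde O(d^{-1/2}).\tag{22}$$

As $N\preceq I$, we have $N\preceq UU^\top+C\delta I$. By (18), $G^{1/2}NG^{1/2}\preceq(1-p/16)I$. The identities

$$(I-NG)^{-1}=I+NG^{1/2}(I-G^{1/2}NG^{1/2})^{-1}G^{1/2},\qquad T=N+NG(I-NG)^{-1}N$$

then show that

$$\|(I-NG)^{-1}\|\lesssim1,\qquad T_{jj}=N_{jj}+O(|N_j|^2),\qquad C^{-1}I\preceq V/\lambda\preceq CI.\tag{23}$$

The lower bound on $V$ uses $\|\Theta+\Lambda^{-1}\|\lesssim1/\lambda$.

### B.4 Response of a Single Variance

The next lemma does not require $\bar m_j$ to be small. This is what allows us to control every sample.

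**Lemma 6.** *There are functions $\alpha(t,u,s)$, odd in $s$, and $\beta(t,u,s)$ with the following properties. If $\ell_j=\int_0^t[\alpha(t,u,s_j)e_j(u)+\beta(t,u,s_j)N_{jj}(u)]\,du$, then*

$$a_j=a_j^\circ+\ell_j+O(\bar m_j^2),\qquad b_j=g_j+\hat s_j\ell_j+O(\bar m_j^2),\qquad|a_j-a_j^\circ|+|b_j-g_j|\lesssim\bar m_j.\tag{24}$$

*With $K=K(t-u)$, and with $\hat s$ and $g$ evaluated at time $t$,*

$$\|\alpha\|_{BV}+\|\hat s\alpha\|_{BV}+\|\beta\|_{BV}\lesssim K,\qquad|\alpha|+|\hat s\beta|\lesssim K|g|,\qquad|\hat s\alpha|\lesssim Kg^2.\tag{25}$$

*Finally, let $\xi(t)\in\mathbb R^d$ solve*

$$\dot\xi=\theta_*a_*(\operatorname{dg}N-2\xi),\qquad\xi(0)=0.\tag{26}$$

*Then $|\xi|\lesssim K*|\operatorname{dg}N|$, and $\int_0^t\mathbb E[\beta]\operatorname{dg}N(u)\,du=-\bar a\theta_*\xi+O(\varepsilon\,K*|\operatorname{dg}N|)$.*

*Proof.* We drop the index $j$ from scalars.

*A bound valid for large disturbances.* Since $(C_i^{-1})_{jj}\le1/\gamma$, we have $\dot\gamma\ge-\gamma+\theta_{\min}^2(s-\sqrt\lambda e)^2$. Integrating and using (19) gives $s^2\lesssim\gamma+\lambda\bar m^2$. Hence

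$$a\lesssim\frac{1+\bar m^2}{1+\hat s^2},\qquad|b|\lesssim1+\bar m.\tag{27}$$

Let $\Delta=\gamma-\gamma^\circ$. Then $a-a^\circ=-aa^\circ\Delta/\lambda$ and $\theta-\theta^\circ=-2(a-a^\circ)$. Subtracting (17) from (16) gives

$$\dot\Delta=-\big[1-(1-\theta)(1-\theta^\circ)\big]\Delta+s^2\big(\theta^2-(\theta^\circ)^2\big)+\lambda\theta^2(-2\hat se+e^2+T_{jj}).\tag{28}$$

The bracket is at least $\theta_*+8\rho$. The middle term is at most $4\lambda\hat s^2|a-a^\circ|=4\hat s^2aa^\circ|\Delta|$ in absolute value. By (27), this is $O(g^2|\Delta|)$ if $\bar m\le1$ and $O(\lambda\bar m^2)$ otherwise. The last term is $O(\lambda[(1+|\hat s|)m+m^2])$.

Recall that $\exp(-\int_u^t\theta_*)\asymp\lambda(t)/\lambda(u)$, that $\int g^2\lesssim1$, and that $|\hat s(u)|\lesssim|\hat s(t)|$. Grönwall's inequality and Cauchy–Schwarz therefore give

$$|\Delta|\lesssim\lambda(1+|\hat s|)(\bar m+\bar m^2),\qquad(1+|\hat s|)|a-a^\circ|\lesssim\bar m+\bar m^2.\tag{29}$$

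*Linearization.* Write (28) as

$$\dot\Delta=-\kappa\Delta+\lambda(\theta^\circ)^2(-2\hat se+N_{jj})+\mathrm{Rem},\qquad\kappa=1-(1-\theta^\circ)^2-4\theta^\circ g^2.$$

By (23) and (29),

$$|\mathrm{Rem}|\lesssim|a-a^\circ||\Delta|+\lambda\hat s^2(a-a^\circ)^2+\lambda(1+|\hat s|)|a-a^\circ|m+\lambda m^2\lesssim\lambda(m^2+\bar m^2+\bar m^4).$$

Define the even function

$$k(t,u,s)=\frac{\lambda(u)}{\lambda(t)}\,\theta^\circ(u,s)^2\exp\Big(-\int_u^t\kappa\Big).$$

Since $\kappa\ge\theta_*+8\rho-4g^2$, we have $k\lesssim e^{-8\rho(t-u)}$. Since $\|\kappa\|_{BV}\lesssim1$, we also have $\|k\|_{BV}\lesssim(1+t-u)e^{-8\rho(t-u)}\lesssim K$. Variation of constants gives

$$\frac\Delta\lambda=\int_0^tk\,[-2\hat s(u)e(u)+N_{jj}(u)]\,du+O(\bar m^2+\bar m^4).$$

Set $\alpha=2a^\circ gk\sqrt{\lambda(t)/\lambda(u)}$ and $\beta=-(a^\circ)^2k$. Then (25) holds, and $(1+|\hat s|)|\ell|\lesssim\bar m$. For $\bar m\le1$, (24) follows from $a-a^\circ=-aa^\circ\Delta/\lambda$ and (29). For $\bar m>1$ it follows from (27).

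*The mean of $\beta$.* We claim that $(a^\circ)^2|k(t,u,s)-k(t,u,0)|\lesssim Kg^2$. For $|\hat s|\ge1$ this holds because $(a^\circ)^2\le g^2$. For $|\hat s|\le1$, (20) shows that at all earlier times $\theta^\circ$ and $\kappa$ differ from their values at $s=0$ by $O(\hat s(t)^2)$, which proves the claim. Similarly $a^\circ(a_*-a^\circ)\lesssim g^2$, so

$$\mathbb E(a^\circ)^2=\bar aa_*+O(\varepsilon).\tag{30}$$

Thus $\mathbb E\beta=-\bar aa_*k(t,u,0)+O(K\varepsilon)$. Differentiation shows that $\xi=(\lambda/\gamma_*)\int_0^tk(t,u,0)\operatorname{dg}N(u)\,du$ solves (26). The remaining assertions follow from $a_*\gamma_*/\lambda=\theta_*$. ∎

### B.5 Control of Every Sample

By (13), (18), (23) and Lemma 5(a),

$$|m|\lesssim\tilde O(1)+|NPg|+|U^\top(b-g)|+\delta|b-g|.$$

By Lemma 6, $|b-g|\lesssim|\bar m|$ and

$$|U^\top(b-g)|\lesssim\|U^\top\operatorname{diag}(g)\|\,|\bar m|+\max_j|U_j|\,|\bar m|^2\lesssim\chi|\bar m|.$$

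Since $\frac d{dt}|\bar m|^2=-\rho|\bar m|^2+|m|^2$, (21) yields

$$|\bar m(t)|^2\lesssim\tilde O(1)+\int_0^te^{-\rho(t-u)/2}|NPg|^2(u)\,du.\tag{31}$$

We have $|NPg|\lesssim\delta\sqrt d\le d^{1/10}$. Hence $|\bar m|+|m|\lesssim d^{1/10}$ for every sample, which improves the last bound in (18).

Two more bounds now improve. First, (24) and Lemma 5(a) give

$$U^\top aU=\bar aI+\tilde O(d^{-1/2})(1+|\bar m|)\succeq\frac p5I.$$

Second, $\lambda/\gamma_j=a_j/\theta_j$ differs from $\lambda/\gamma_j^\circ$ by $O(\bar m_j)$. The conservation law (8) and Lemma 5(a) therefore give $\mathbb E[\lambda/\gamma^\circ]=1+O(d^{-2/5})$. Since $p/\gamma_*\le\mathbb E[1/\gamma^\circ]\le1/\gamma_*$, we get $\frac34\le\lambda/\gamma_*\le\frac3{2p}$.

We also need fourth moments. Lemma 5(c) gives $\|NPg\|_4\lesssim\delta$, so (31) gives $\|\bar m\|_4+\|m\|_4=\tilde O(1)$. By (13), $\zeta-Eg$ has $\|\cdot\|_4$ norm $\tilde O(1)$. Hence $\|f\|_4=\|Y\zeta\|_4=\tilde O(\delta)$.

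Write $e=Uz+f$ with $z=U^\top e$. Then $m_j\lesssim|U_j|(1+|z|)+|f_j|+|Y_j|$. Using Minkowski's inequality for $\bar m$, we obtain

$$\Big\langle\sum_j(m_j^4+\bar m_j^4)\Big\rangle^{1/2}=\tilde O(d^{-1/2}).\tag{32}$$

We call a family of vectors *quadratic* if its entries are $O(m_j^2+\bar m_j^2)$. Its $\|\cdot\|_2$ norm is then $\tilde O(d^{-1/2})$.

### B.6 Averages over the Samples

Define

$$\eta=b-(a-\bar a)e,\qquad\Pi=\bar a(I-\bar GN)^{-1},\qquad\bar T=(I-\bar GN)^{-1}N.$$

Since $I-\bar GN=\bar aI+\bar GE^2$, we have $C^{-1}I\preceq\Pi\preceq I$. The identities (13) are equivalent to

$$e=\bar T\eta-\bar a^{-1}\Pi EZv,\qquad\zeta=\Pi\,(Zv+\bar a^{-1}E\eta).\tag{33}$$

By Lemma 6, $\eta=g+\eta^U+\eta'+\eta''$, where

$$\begin{aligned}\eta^U&=\int_0^t\mathbb E[\hat s\alpha]\,Uz(u)\,du,\\ \eta'&=-(a^\circ-\bar a)Uz+\int_0^t\big(\hat s\alpha-\mathbb E[\hat s\alpha]\big)Uz(u)\,du,\\ \eta''&=-(a^\circ-\bar a)f+\int_0^t\big[\hat s\alpha f(u)+\hat s\beta\operatorname{dg}N(u)\big]du+\text{quadratic}.\end{aligned}$$

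**Centered multipliers.** Let $\varphi$ be centered with $\|\varphi\|_{BV}\lesssim1$, and let $w=\operatorname{diag}(\varphi)Uz(u)$. If $U_{\cdot k}$ is the $k$-th column of $U$, then $w=\sum_kz_k\operatorname{diag}(U_{\cdot k})\varphi$. For a unit vector $x$, Lemma 5(c) gives

$$\|x^\top w\|_2\le\sum_k\|z_k\|_4\,\|x^\top\operatorname{diag}(U_{\cdot k})\varphi\|_4=\tilde O(d^{-1/2}).$$

If $\varphi$ is even, then $\mathbb E[g\varphi]=0$ for $g$ taken at any time. For $\|A\|_F=1$ the same lemma gives

$$|\langle g^\top Aw\rangle|\le\sum_k\|z_k\|_2\,\|g^\top A\operatorname{diag}(U_{\cdot k})\varphi\|_2=\tilde O(d^{-1/2}).$$

The multipliers in $\eta'$ are centered and even, so

$$\|\eta'\|_{\rm op}+\|\langle g\eta'^\top\rangle\|_F=\tilde O(d^{-1/2}).\tag{34}$$

**The bound on $M$.** Section B.5 and (22) give $\|\eta''\|_2=\tilde O(d^{-2/5})$. Thus $\|\eta\|_{\rm op}\lesssim\chi(1+K*\|e\|_{\rm op})$. Put $F=1+\|M\|$. By (33) and (C1),

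$$\|e\|_{\rm op}\lesssim(F^\sharp)^{1/2},\qquad\|\eta\|_{\rm op}\lesssim\chi(F^\sharp)^{1/2}.$$

For a top unit eigenvector $x$ of $M$, (15), (33) and $\langle vv^\top\rangle=I$ give

$$x^\top\dot Mx\le\|M\|-\|x^\top Z^\top\zeta\|_2^2\le\|M\|-\big(C^{-1}\|M\|-C\chi F^\sharp\big)_+^2.$$

When $F=F^\sharp$, the right side is at most $(-\rho+C'\chi)F+C'$. Indeed, the square dominates if $\chi$ is below a small constant, and otherwise it suffices to take $C'$ large. By (C2) and (21), $F^\sharp\lesssim1$. This improves the bound on $M$ in (18), and shows that

$$\|M\|+\|\zeta\|_{\rm op}\lesssim1,\qquad\|\eta\|_{\rm op}\lesssim\chi.\tag{35}$$

Only the bound on $\delta$ remains. Our allowed error will be

$$\mathcal R=\chi\,\delta^\sharp+\tilde O(d^{-1/2}).$$

**The term $\eta''$.** By (33) and (35), $\zeta$ differs from $\Pi Zv$ by $O(\chi)$ in $\|\cdot\|_{\rm op}$. Lemma 5(b) therefore gives, for each $j$,

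$$\|\langle(a_j^\circ-\bar a)\zeta\zeta^\top\rangle\|\lesssim\chi,\qquad\|\langle g_j(t)^2\zeta(u)\zeta(u)^\top\rangle\|\lesssim\chi(t)^2+\chi(u)^2.$$

Since $f_j=Y_j\zeta$, summing over $j$ and using (21) yields

$$\|\langle(a^\circ-\bar a)f\zeta^\top\rangle\|_F\lesssim\chi\delta,\qquad\int_0^tK(t-u)\|g(t)f(u)\|_2\,du\lesssim\chi\delta^\sharp.\tag{36}$$

Together with (22) and (25), this gives $\|\eta''+(a^\circ-\bar a)f\|_2\lesssim\mathcal R$. Consequently

$$\|\eta''\|_2\lesssim\delta^\sharp+\tilde O(d^{-1/2}),\qquad\|\langle\eta''\zeta^\top\rangle\|_F\lesssim\mathcal R.\tag{37}$$

**The term $\eta^U$.** Fix $t$ and put $F(u)=\|P\langle g(t)e(u)^\top\rangle\|_F$. Substitute (33) and the decomposition of $\eta(u)$.

By Lemma 5(b) and $\|P\bar T\|_F\lesssim\delta$, the terms $v$ and $g(u)$ contribute $O(\delta(u))+\tilde O(d^{-1/2})$. The terms $\eta'$ and $\eta''$ are bounded by (34), (37) and (12). Hence

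$$F(u)\lesssim\delta^\sharp(u)+\tilde O(d^{-1/2})+\chi(u)(K*F)(u).$$

By (C1), $F\lesssim\delta^\sharp+\tilde O(d^{-1/2})$. It follows that $\|P\langle g(\eta^U)^\top\rangle\|_F\lesssim\varepsilon\,K*F\lesssim\mathcal R$.

**Posterior means.** The last bound, Lemma 5(b), (34), (37) and $\|g\|_{\rm op}\lesssim\chi$ give $P\langle g\eta^\top\rangle=\varepsilon P+O_F(\mathcal R)$. Also $\bar a^{-1}P\Pi=P+O_F(\delta)$. Thus (33) gives $P\langle g\zeta^\top\rangle=\varepsilon PE+O_F(\mathcal R)$.

Next, $\zeta-\bar a^{-1}\Pi Eg$ has $\|\cdot\|_2$ norm $\tilde O(1)$. So (12) and (34) give $\|\langle\eta'\zeta^\top\rangle\|_F=\tilde O(d^{-1/2})$. Using (37) and $P\eta^U=0$, we conclude that

$$P\langle\eta\zeta^\top\rangle=\varepsilon PE+O_F(\mathcal R).\tag{38}$$

**Average weights.** Average the first expansion in (24). By Lemma 5(b), $\langle a^\circ\rangle$ and $\langle\beta\rangle$ may be replaced by their expectations. Since $\alpha$ is centered and $|\langle w\rangle|\le\|w\|_{\rm op}$, the term $\alpha Uz$ contributes $\tilde O(d^{-1/2})$. The term $\alpha f$ is covered by (25) and (36). Lemma 6 then gives, in Euclidean norm,

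$$\langle a\rangle=\bar a\mathbf 1-\bar a\theta_*\xi+O(\mathcal R).\tag{39}$$

**Posterior covariances.** The resolvent identity $T-\bar T=-\bar T(a-\bar a)T$ shows that $\|T-\bar T\|_F\lesssim\|N(a-\bar a)N\|_F$. Put $\varphi=a^\circ-\bar a$. Then

$$\big\langle\|N\operatorname{diag}(\varphi)N\|_F^2\big\rangle\le\|\varphi\|_{\rm op}^2\sum_j|N_j|^4=\tilde O(d^{-1}).$$

The row norms of $(a-a^\circ)N$ and of $(a-a^\circ)\bar T$ are quadratic. Hence $\langle\|T-\bar T\|_F^2\rangle^{1/2}=\tilde O(d^{-1/2})$, and in the averages below we may replace $T$ by $\bar T$ and $a$ by $a^\circ$. Lemma 5(b) and $\bar T_{jj}=N_{jj}+O(|N_j|^2)$ now give, with Frobenius errors $\tilde O(d^{-1/2})$,

$$\langle T\rangle\approx\bar T,\qquad\langle(a-\bar a)T\rangle\approx0,\qquad\langle(a-\bar a)T(a-\bar a)\rangle\approx\operatorname{Var}(a^\circ)\operatorname{diag}(\operatorname{dg}N).\tag{40}$$

**The annealing rate.** By (7) and (14), $qd=\langle\operatorname{tr}(a-aTa)-|\hat y|^2\rangle$. We use (39) for the first term, and $\sum_j|T_{jj}|\lesssim\sqrt d\,|\operatorname{dg}N|+\|N\|_F^2$ for the second. For the third, write

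$$\hat y-g=(\eta^U-\bar aUz)+\eta'+(\eta''-\bar af).$$

This family has $\|\cdot\|_2$ norm $\tilde O(1)$, and $\langle|g|^2\rangle=d\varepsilon+\tilde O(1)$. By Lemma 5(a), (34) and (37) respectively, the mean inner product of each of its three parts with $g$ is $\tilde O(1+\sqrt d\,\delta^\sharp)$. Therefore

$$|q-\bar a+\varepsilon|\le\tilde O(d^{-1/2})\,(\delta^\sharp+d^{-1/2}).\tag{41}$$

### B.7 Growth of the Decoder

By (14), (39) and (40), $\langle V/\lambda\rangle=\bar GI+\bar G^2\bar T+O(\chi)$ in spectral norm. Also $E(\bar GI+\bar G^2\bar T)E=I-\Pi$. Put $\phi=(\|M\|-1)_+$. Then (15), (33) and (35) give

$$H=\Pi ZZ^\top\Pi-\Pi+O(\chi)\preceq(\phi+C\chi)I.\tag{42}$$

We claim that

$$\int_u^t\phi\lesssim1+\log\frac{\sigma_1}{\sigma_r}+\int_u^t\chi.\tag{43}$$

Since $\|M\|\lesssim\sigma_1^2/\gamma_*$, we have $\phi=0$ while $\gamma_*\ge C\sigma_1^2$. The decreasing function $\gamma_*$ takes time $O(1+\log(\sigma_1/\sigma_r))$ to fall from that level to $\sigma_r^2$, and $\phi\lesssim1$ throughout.

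For later times, note that $PEZ=-YZ$ and $U^\top EZ=\sqrt\lambda D^{-1}M$. Hence $\|EZ\|^2\lesssim\delta^2+\lambda/\sigma_r^2$. Since $0\preceq I-\Pi\preceq CE^2$, (15) and (42) give

$$\dot M=M-M^2+O(\chi+\lambda/\sigma_r^2).$$

So $\dot\phi\le-\phi+C(\chi+\lambda/\sigma_r^2)$ almost everywhere. By (19), the integral of $\lambda/\sigma_r^2$ over this last period is $O(1)$. This proves (43).

### B.8 Contraction off the True Subspace

Let $B=P(\Psi-\lambda I)$, so that $Y=BE/\lambda$ and $\delta^2=\lambda^{-1}\operatorname{tr}(B\Theta B^\top)$. Differentiating,

$$\frac d{dt}\delta^2=q\delta^2-\operatorname{tr}(YHY^\top)+2\operatorname{tr}\big(Y^\top\dot BE/\lambda\big).$$

By (13)–(15), we have $P\hat l/\sqrt\lambda=\bar Gf+P\eta$ and $Y(I+H)=\langle f\zeta^\top\rangle+P\langle TG\rangle E$. These give the exact identity

$$\dot BE/\lambda=-Y+\bar G\,Y(I+H)+P\langle\eta\zeta^\top\rangle+P\big[qI-\operatorname{diag}\langle a\rangle-\langle(a-\bar a)TG\rangle\big]E.$$

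Insert (38)–(40), using $G=\bar GI-\operatorname{diag}(a-\bar a)$ and $YE=PN$. We obtain

$$\begin{aligned}\frac12\frac d{dt}\delta^2={}&\Big(\frac q2-\bar a\Big)\delta^2+\Big(\frac12-\bar a\Big)\operatorname{tr}(YHY^\top)+(q-\bar a+\varepsilon)\operatorname{tr}(PN)\\&+\operatorname{dg}(PN)^\top\big[\operatorname{Var}(a^\circ)\operatorname{dg}N+\bar a\theta_*\xi\big]+O(\delta\mathcal R).\end{aligned}\tag{44}$$

Since $\operatorname{tr}N=0$, we have $|\operatorname{tr}(PN)|=|\operatorname{tr}(U^\top NU)|\lesssim r$. Choose $\tau=\omega^{C}d^{-1/2}$ large enough to dominate all the terms $\tilde O(d^{-1/2})$ above, including this factor $r$. By (41), the third term of (44) is $O(\tau(\delta^\sharp+\tau))$.

Consider

$$F=\max\big\{\delta,\ (2-p/4)|\xi|,\ \tau\big\}.$$

We apply (C2) with rate $\rho_1=\min\{\rho,p^2/80\}$. At the times to be checked, $\delta^\sharp\le F$. Almost everywhere, $\dot F$ is the derivative of a term attaining the maximum, so there are three cases.

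*Case $F=\delta$.* Here $\tau\le\delta$ and $|\xi|\le\delta/(2-p/4)$. Using (22), (30), (41) and (42) in (44),

$$\dot\delta\le\bar a\Big[-\frac12+a_*-\bar a+\frac{\theta_*}{2-p/4}\Big]\delta+C(\chi+\phi)\delta+C\tau.$$

Because $a_*+\theta_*/2=1/2$, the bracket is at most $-\bar a+p/16$. As $\bar a\ge p/4$, the first term is at most $-p^2\delta/32$.

*Case $F=(2-p/4)|\xi|$.* By (22) and (26), with $\theta_*a_*\ge p/20$,

$$\frac d{dt}|\xi|\le\theta_*a_*\big(|\operatorname{dg}N|-2|\xi|\big)\le\Big(-\frac{p^2}{80}+C\chi\Big)|\xi|+C\tau.$$

*Case $F=\tau$.* The derivative is zero.

In every case $\dot F\le(-\rho_1+C\chi+C\phi)F+C\tau$. Since $F(0)=\tau$, (C2), (21) and (43) give

$$\delta\le F\lesssim\tau\,(\sigma_1/\sigma_r)^{C}.$$

For $c$ small and $d$ large this is at most $d^{-9/20}$, which improves the remaining bound in (18).

### B.9 Compilation of the Estimates

Suppose $t^*<\infty$. By (15), (19), (23) and (29), the variables $\Psi$, $\gamma$, $\lambda$ and their inverses are bounded on $[0,t^*)$. The flow therefore continues past $t^*$. Every bound in (18) has been improved, contradicting maximality. Hence $t^*=\infty$.

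For Part 1, $\lambda\le2\gamma_*/p\le2\lambda_0e^{-pt/5}/p$. Also $|\hat l-l|=\sqrt\lambda\,|Ge+b|\lesssim\sqrt{\lambda d}$ for every sample, by Section B.5.

For Part 2, we have $\hat l\to l$ and $V\to0$, so (15) gives $\Psi\to\frac1nLL^\top$. By (29), $\gamma-\gamma^\circ\to0$. If $s=0$, then $\gamma^\circ=\gamma_*\to0$. Otherwise $\theta^\circ\to1$ by (20), and (17) gives $\gamma^\circ\to s^2$.

For Part 3, $\Sigma_z=W^{-1}VW^{-\top}$ has the same spectrum as $E(V/\lambda)E$. By (23), its ordered eigenvalues are comparable to those of $E^2=I-N$. We have $U^\top E^2U=\lambda D^{-1}MD^{-1}\preceq C\lambda\sigma_r^{-2}I$ and $PE^2P\succeq(1-C\delta)P$. The min-max principle completes the proof. ∎

## Appendix C. Proof of Proposition 3

Take $L'=L+\mathbf 1\mathbf 1^\top$ and $S'=S-\mathbf 1\mathbf 1^\top$. Then $\operatorname{rank}L'\le r+1$. By the law of large numbers,

$$\|S\|_0=(\nu+o(1))nd,\qquad\|S'\|_0=(1-\nu/2+o(1))nd.$$

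Since $\nu>2/3$ and $r=o(d)$, we have $n(r+1)+\|S'\|_0<\|S\|_0$ with probability tending to one. This proves the first claim.

For any decomposition, $x_i$ lies in the range of $A_i=\frac1nL'L'^\top+\operatorname{diag}(s_i')^2$. Hence, for fixed data and $\alpha\to0$,

$$\mathcal L_\alpha(L',S')=\sum_i(d-\operatorname{rank}A_i)\log\alpha+O(1).$$

The sum of the ranks is at least $\|S\|_0$ for $(L,S)$, and at most $n(r+1)+\|S'\|_0$ for the alternative. The second claim follows. ∎

## Appendix D. Proof of Proposition 4

Minimizing the AE energy over $\mu_z$ is a ridge regression with solution $\mu_z=W^\top y_i$. The resulting energy is $\sum_i\{x_i^\top C_i^{-1}x_i+\log\det\Lambda_i\}$, and the rule (4) gives

$$\dot\Psi=\langle\hat l\hat l^\top\rangle,\qquad\frac d{dt}\frac1{\gamma_{ij}}=\frac1{\gamma_{ij}+\lambda}-y_{ij}^2.$$

The derivative of $1/\lambda$ is the average of the last expression.

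Thus $\Psi\succeq\lambda_0I$, and $|y_i|^2\le|x_i|^2/\lambda_0^2\le1/(4\lambda_0)$. While all variances are at most $\lambda_0$, their reciprocals increase at rate at least $1/(4\lambda_0)$, so this condition persists. The reciprocals grow at most exponentially and $\hat l_i=x_i-\Lambda_iy_i$ stays bounded, so the flow exists for all time. Hence $\Lambda_i\to0$ and $\hat l_i\to x_i$. ∎
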